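# Best Possible Pinsker Inequalities for Repeated Binary Experiments

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the smallest Kullback-Leibler divergence between two distributions that can be told apart with a given Bayes risk from $N$ independent observations. For $N=1$ this is the generalised Pinsker inequality of Reid and Williamson at a single prior. We show that for every $N$, every prior $\pi\ge\frac12$ and every value of the risk, the minimum is attained on two points, by a test that requires all the observations to agree. The same holds for each $f$-divergence with $tf''(t)$ non-decreasing. This solves Vajda's problem explicitly for samples of any size, and gives the best constant in Pinsker's inequality for independent and identically distributed samples. For several priors and general smooth $f$ we obtain a bound that is tight to first order.

## 1. Introduction

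Two distributions $P$ and $Q$ are usually tested against each other using many observations, whereas their divergence is computed for one. This paper gives the exact relationship between the two quantities.

### 1.1 Motivation

Reid and Williamson (2009) found the best lower bound on an $f$-divergence $\mathbb I_f(P,Q)$ given the Bayes risks of $(P,Q)$ at finitely many priors. Their principal special case is an explicit formula for the least Kullback-Leibler divergence $L(V)$ compatible with a variational divergence $V$. This function had been sought by Vajda (1970).

Suppose instead that the risks are those of the repeated experiment $(P^N,Q^N)$. The standard remedy is to apply the inequality to the product, which gives $\mathrm{KL}(P,Q)\ge L(V)/N$. For $N\ge2$ and $0<V<2$ this is never tight, because the extremal experiments are not products. Nor does the geometric proof for $N=1$ carry over. It relies on every concave curve below the "tent" being a risk curve, and few such curves come from repeated experiments.

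### 1.2 Novelty and Significance

There are three new results.

1. A Pinsker inequality that is tight for every $N$, every $\pi\ge\frac12$ and every value of the risk (Theorem 7). It covers KL, $\chi^2$ and all power and Rényi divergences of finite order at least one.
2. An explicit form of the optimal curve for KL, and the best constant $C_N$ in $V(P^N,Q^N)^2\le 2C_N\,N\,\mathrm{KL}(P,Q)$ (Theorem 8). The classical constant is $C_1=1$, while $C_2\approx0.897$ and $C_N\to C_\infty\approx0.862$.
3. An extension of the inequality with several priors to $N$ observations, for every $f$ with $f''(1)>0$ (Theorem 10).

The first two are exact. The third is tight only to first order, as the information tends to zero.

### 1.3 Background

For one observation, Fedotov et al. (2003) parametrised $L(V)$ and Gilardoni (2006) treated general $f$. Harremoës and Vajda (2011) described the joint range of two divergences. Guntuboyina et al. (2014) reduced problems with any number of divergence constraints to finite alphabets. These reductions use the linearity of the constraints in the law of the likelihood ratio. The risk of a repeated experiment has degree $N$ in that law.

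For many observations, Pensia et al. (2024) determine the sample complexity of testing up to constant factors, and Avital et al. (2026) give an analytic proxy for the variational divergence between products. The composition theorem of Kairouz et al. (2015) is exact, but concerns constraints under which a most informative experiment exists. Unanimous tests appear in the work of Acín et al. (2005) on discriminating quantum states.

The closest results concern sums under moment constraints. Li and Prokhorov (2024) give the sharp bound on the expected positive part of an i.i.d. sum with known mean and variance. The related problem of maximising the sum of squared degrees was solved for graphs by Ahlswede and Katona (1978), and is treated for hypergraphs in the preprint arXiv:2612.24469. Chi et al. (2026) solve the corresponding tail problem under a mean constraint. The variance bound is the limit of our problem as $P\to Q$. We use it as a tool (Theorem 4) and do not claim it as new. Our contribution is the passage to experiments at arbitrary distance.

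### 1.4 Outline

Section 2 represents a class of divergences by primitives and attaches to each experiment a family of two-point experiments with no larger divergence. Section 3 shows when a member of this family also has no larger risk. Section 4 combines the two. The remaining proofs are in the appendices.

### 1.5 Notational Conventions

Minimum and maximum are written $\wedge$ and $\vee$, and $t_+=t\vee0$. For convex $f$ with $f(1)=0$, put $\mathbb I_f(P,Q)=\int qf(p/q)$, with the usual limiting conventions. We write $V(P,Q)=\int|p-q|$ and $\mathrm J(P,Q)=\mathrm{KL}(P,Q)+\mathrm{KL}(Q,P)$. The Bayes risk and statistical information for 0-1 loss are
$$\underline{\mathbb L}(\pi,P,Q)=\int \pi p\wedge(1-\pi)q,\qquad \Delta\underline{\mathbb L}(\pi,P,Q)=\pi\wedge(1-\pi)-\underline{\mathbb L}(\pi,P,Q),$$
so that $V=4\Delta\underline{\mathbb L}(\frac12,P,Q)$. The $f$-divergence of $(x,1-x)$ from $(y,1-y)$ is $d_f(x,y)$. Three constants recur:
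$$\omega_N=1-\frac1{2N},\qquad z_N=\omega_N^N\ge\frac12,\qquad c_N=2\omega_N^{2N-1}.$$

## 2. Admissible Divergences and their Representations

### 2.1 One-Sided Primitives

**Definition 1.** A convex $f$ with $f(1)=0$ is *admissible* if $f'$ is locally absolutely continuous and $tf''(t)$ is non-decreasing.

In terms of the weight function $\gamma_f(\pi)=\pi^{-3}f''(\frac{1-\pi}\pi)$, this says that $\gamma_f/\gamma_{\mathrm{KL}}$ is non-increasing. Examples are $t\ln t$, $(t-1)^2$ and $t^\alpha-1$ for $\alpha>1$. The primitives of the class are
$$k_s(t)=\begin{cases}t\ln(t/s)-t+s,&t>s,\\0,&t\le s.\end{cases}$$

**Lemma 2.** *Let $f$ be admissible, let $t_0>0$, and put $\tilde f(t)=f(t)-f(t_0)-f'(t_0)(t-t_0)$. There is a non-negative measure $\mu$ on $[t_0,\infty)$ such that $\tilde f(t)\ge\int k_s(t)\,d\mu(s)$, with equality for $t\ge t_0$.*

**Proof.** Let $\mu([t_0,t])$ be the right-continuous version of $tf''(t)$. Since $k_s''(t)=1/t$ for $t>s$, Taylor's theorem gives equality for $t\ge t_0$. For $t<t_0$ the integral is zero and $\tilde f\ge0$. ∎

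### 2.2 Matching Two Moments

Let the observation space be finite, let $P\ll Q$, and put $\Lambda=dP/dQ$ and $\kappa=8/3$. For a level $c\in(0,\max\Lambda)$, define a function $Y\ge0$ and a distribution $M$ by
$$(1+Y)^2e^{\kappa Y}=(\Lambda/c)\vee1,\qquad dM=Z(1+Y)^{-2}\,dP,$$
where $Z$ is the normalising constant. With $\beta=1/(cZ)$ we have
$$dP=Z^{-1}(1+Y)^2\,dM,\qquad dQ\ge\beta e^{-\kappa Y}dM,\tag{1}$$
with equality in the second relation where $Y>0$. Let
$$\omega=\frac{(\mathbb E_MY)^2}{\mathbb E_MY^2},\qquad \xi=\frac{\mathbb E_MY^2}{\mathbb E_MY}.$$
A variable equal to $\xi$ with probability $\omega$, and to zero otherwise, has the same first two moments as $Y$. In particular $Z=1-\omega+\omega(1+\xi)^2$. Substituting this variable for $Y$ in (1) gives the *matched pair*
$$x=\omega(1+\xi)^2/Z,\qquad y=\beta\omega e^{-\kappa\xi}.\tag{2}$$

**Lemma 3.** *If the matched pair satisfies $y<x<1$, then $\mathbb I_f(P,Q)\ge d_f(x,y)$ for every admissible $f$.*

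**Proof.** We first show that for every $s>0$
$$\mathbb E_Qk_s(\Lambda)\ge y\,k_s(x/y).\tag{3}$$
Put $\nu=s/c$, $\ell(u)=2\ln(1+u)+\kappa u-\ln\nu$ and
$$g_0(u)=(1+u)^2\big(\ell(u)-1+e^{-\ell(u)}\big)\ge0 .$$
Then $g_0(0)=\nu-1-\ln\nu$ and $g_0'''(u)=6\kappa+\frac4{1+u}-\nu\kappa^3e^{-\kappa u}$. Let $E(u)=e^{-\kappa u}(1+\kappa u+\kappa^2u^2/2)$. Using $\nu E-1\ge\ln(\nu E)$,
$$\begin{aligned}
u^3\Big(\frac{g_0(u)}u\Big)''&=2g_0(0)+\int_0^u\tau^2g_0'''(\tau)\,d\tau\\
&=2\big(\nu E(u)-1-\ln\nu\big)+\int_0^u\tau^2\Big(6\kappa+\frac4{1+\tau}\Big)d\tau\\
&\ge\int_0^u\tau^2\Big(6\kappa+\frac4{1+\tau}-\frac{\kappa^3}{1+\kappa\tau+\kappa^2\tau^2/2}\Big)d\tau .
\end{aligned}$$
This is non-negative because $\kappa\ge1$ and $\kappa^3\le6\kappa+4$. Thus $g_0(u)/u$ is convex on $(0,\infty)$.

Let $g=g_0$ where $\ell>0$ and $g=0$ elsewhere. A non-negative convex function stays convex when it is set to zero to the left of one of its zeros, so $g(u)/u$ is convex. By (1), and Jensen's inequality for the distribution proportional to $Y\,dM$,
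$$\mathbb E_Qk_s(\Lambda)\ge\frac{\mathbb E_M[g(Y);Y>0]}Z\ge\frac{\mathbb E_MY}{Z}\,\frac{g(\xi)}\xi=\frac{\omega g(\xi)}Z=y\,k_s(x/y).$$

Now apply Lemma 2 with $t_0=(1-x)/(1-y)<x/y$. Affine terms cancel and $\tilde f(t_0)=0$, so
$$\mathbb I_f(P,Q)-d_f(x,y)=\mathbb E_Q\tilde f(\Lambda)-y\tilde f(x/y).$$
Integrating (3) against $\mu$ shows that this is non-negative. ∎

## 3. Statistical Tests for Repeated Experiments

A *test* is a symmetric measurable function $r\colon\mathcal X^N\to[0,1]$. The *unanimous test* on two points decides for $P$ when all $N$ observations equal the first point. For $(x,1-x)$ against $(y,1-y)$ it has power $x^N$ and size $y^N$.

### 3.1 The Influence of One Observation

Given a test $r$ and a distribution $M$, let $z=\mathbb E_{M^N}r$. Let $D$ be the conditional expectation of $r$ given the first observation.

**Theorem 4.** *For every $r$ and $M$, $\ N\operatorname{Var}_MD\le c_N/4$.*

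This follows from the moment bound of Li and Prokhorov (2024, Section 4). As the sources for general $N$ are preprints, Appendix B contains a complete proof.

Define $v(z)=N(z^{2-1/N}-z^2)$ for $z\ge z_N$, and $v(z)=v(z_N)=c_N/4$ for $z\le z_N$. This function is non-increasing.

**Corollary 5.** *For every $r$ and $M$, $\ N\operatorname{Var}_MD\le v(z)$.*

**Proof.** Suppose $z>z_N$ and let $\theta=(z_N/z)^{1/N}$. Scale $M$ by $\theta$, put the remaining mass on a new point, and let the test vanish whenever that point occurs. The new test has mean $z_N$. Theorem 4 gives $\theta^{2N-1}\mathbb E_MD^2\le z_N^{2-1/N}$, that is, $\mathbb E_MD^2\le z^{2-1/N}$. ∎

A similar dilution is used by Chi et al. (2026).

### 3.2 Comparison with the Unanimous Test

The two relations in (1) serve different purposes. The square lets us move from $M$ to $P$ along a great circle, integrating Corollary 5 as in the Cramér-Rao inequality. The exponential lets us move from $M$ to $Q$ in one step, by Jensen's inequality.

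**Lemma 6.** *In the setting of Section 2.2, let a test have means $a$, $b$ and $z$ under $P^N$, $Q^N$ and $M^N$. If $\omega^N=z\vee z_N<1$, then*
$$a-\lambda b\le x^N-\lambda y^N\qquad\text{for all }\lambda\in(0,1].$$

**Proof.** *From $M$ to $P$.* Let $T(z)=\int_0^z\big(2\sqrt{Nv(u)}\big)^{-1}du$. This function is increasing and convex. It is affine on $[0,z_N]$, and on $[z_N,1]$ it equals a constant minus $\arccos z^{1/(2N)}$.

Let $U$ be $Y$ standardised under $M$. Then $(1+Y)/\sqrt Z=\cos\varphi+U\sin\varphi$, where
$$\cos\varphi=(1+\omega\xi)/\sqrt Z=\sqrt{\omega x}+\sqrt{(1-\omega)(1-x)}.$$
Since $x>\omega\ge\omega_N$, this means $\varphi=T(x^N)-T(\omega^N)$.

Put $\phi_s=\cos s+U\sin s$ and $dM_s=\phi_s^2\,dM$, with corresponding $z_s$ and $D_s$. We have $\mathbb E_M\phi_s\dot\phi_s=0$ and $\mathbb E_M\dot\phi_s^2=1$. The Cauchy-Schwarz inequality and Corollary 5 give
$$\dot z_s=2N\,\mathbb E_M\big[(D_s-z_s)\phi_s\dot\phi_s\big]\le2\sqrt{Nv(z_s)}.$$
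Integrating up to $s=\varphi$, or until $z_s$ first equals one,
$$T(a)-T(z)\le T(x^N)-T(\omega^N).\tag{4}$$

*From $M$ to $Q$.* We have $v(z)=N\omega^{2N-1}(1-\omega)$ and $\operatorname{Var}_MY=\omega(1-\omega)\xi^2$. Hence $\operatorname{Cov}_M(D,Y)\le\omega^N(1-\omega)\xi$. Put $B=\beta^Ne^{-\kappa N\omega\xi}$ and $t=\kappa N(1-\omega)\xi$, so that $y^N=B\omega^Ne^{-t}$. By (1) and Jensen's inequality,
$$b\ge\beta^Nz\exp\big(-\kappa N\,\mathbb E_M[DY]/z\big)\ge Bz\exp(-t\omega^N/z),\tag{5}$$
where the right side is zero if $z=0$.

If $z=\omega^N$, then (4) and (5) say that $a\le x^N$ and $b\ge y^N$, and we are done.

*The case $z<z_N$.* Now $\omega=\omega_N$ and $t=4\xi/3$. Let
$$\zeta=\frac{T'(z_N)}{T'(x^N)}=\frac{(x/\omega)^N}{1+\xi}\le1 .$$
Both $T$ and the right side of (5) are convex in their argument. Taking tangents at $x^N$ and $z_N$ respectively gives
$$a\le x^N-\zeta(z_N-z),\qquad b\ge y^N-Be^{-t}(1+t)(z_N-z).\tag{6}$$
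This proves the lemma if $\zeta\ge\lambda Be^{-t}(1+t)$. We may therefore assume that
$$K:=-\ln(\lambda B)<-\ln\zeta-t+\ln(1+t).\tag{7}$$

The measure $\lambda(\beta e^{-\kappa Y}M)^N$ is at most $\lambda Q^N$. Complete it to a distribution by adding mass at a new point. The KL divergence of $M^N$ from this distribution is $K$. So $K\ge0$, and the classical Pinsker inequality gives $z-\lambda b\le\sqrt{K/2}$. By (6), $a-z\le x^N-\zeta z_N$. Also $\lambda y^N\le z_Ne^{-t}$. Since $z_N\ge\frac12$, it suffices to prove
$$\sqrt{2K}\le\zeta-e^{-t}.\tag{8}$$

Let $w=\xi/(1+\xi)$. Then $\omega/x=1-(w-w^2/2)/N$, so $\zeta\ge(1-w)e^{w-w^2/2}$. Together with $e^{-t}\le1-w$, this gives
$$\zeta-e^{-t}\ge w(1-w)(1-w/2),\qquad-\ln\zeta\le w^2+\sum_{k\ge3}w^k/k .$$
By convexity,
$$t-\ln(1+t)\ge\tfrac43\big(\xi-\ln(1+\xi)\big)=\tfrac43\sum_{k\ge2}(1-1/k)w^k.$$
Substitute into (7) and drop the negative terms of degree above four:
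$$\frac{2K}{w^2}\le\frac23-\frac{10}9w-\frac32w^2\le1-3w+\frac74w^2\le(1-w)^2(1-w/2)^2 .$$
The middle inequality holds because $\frac13-\frac{17}9w+\frac{13}4w^2$ has negative discriminant. This proves (8). ∎

## 4. Bounding Divergences in Terms of Repeated Risks

### 4.1 A General Pinsker Inequality

**Theorem 7.** *Let $f$ be admissible, $N\ge1$ and $\pi\in[\frac12,1)$. For any distributions $P$ and $Q$, put $\psi=\underline{\mathbb L}(\pi,P^N,Q^N)$. Then*
$$\mathbb I_f(P,Q)\ge\min\big\{d_f(x,y)\colon 0\le y\le x\le1,\ \ \pi(1-x^N)+(1-\pi)y^N\le\psi\big\}.\tag{9}$$
*For every $\psi\in[0,1-\pi]$, some experiment on two points attains equality.*

**Proof.** The result is trivial if $f$ is affine. Otherwise $f'(\infty)=\infty$, so we may assume $P\ll Q$.

Quantising $\Lambda=dP/dQ$ does not increase $\mathbb I_f$. Along a suitable sequence of finite quantisations the likelihood ratios converge in $L^1(Q)$, and so the $N$-fold risks converge to $\psi$. The right side of (9) is lower semicontinuous in $\psi$, because $d_f$ is lower semicontinuous on $[0,1]^2$. It therefore suffices to treat a finite space.

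Let $\lambda=(1-\pi)/\pi\le1$. The Bayes test decides for $P$ when $\prod_i\Lambda(\mathsf X_i)\ge\lambda$. If it has power $a$ and size $b$, then $\psi=\pi(1-a+\lambda b)$. We need a pair $y\le x$ with
$$d_f(x,y)\le\mathbb I_f(P,Q)\qquad\text{and}\qquad a-\lambda b\le x^N-\lambda y^N.$$
If $a=1$, then $b\ge Q(\Lambda>0)^N$. The pair $x=1$, $y=Q(\Lambda>0)$ then works, by data processing.

Suppose $a<1$. Then $\Lambda$ is not constant on the support of $P$, so $\omega<1$ and $x<1$ at every level $c$. The quantities $\omega$ and $z$ are continuous in $c$.

- As $c\to0$, $Y/\ln(1/c)\to1/\kappa$ on the support of $P$. Hence $\omega\to1$, $M\to P$ and $z\to a<1$.
- For $c$ close to $\max\Lambda$, we have $\omega=M(\Lambda=\max\Lambda)$. The test accepts every sample drawn wholly from this set, so $z\ge\omega^N$.

Some level therefore has $\omega^N=z\vee z_N$. Its matched pair satisfies $a-\lambda b\le x^N-\lambda y^N$ by Lemma 6. If $y<x$, Lemma 3 supplies the other inequality. If $y\ge x$, then $a-\lambda b\le1-\lambda$ and the pair $(1,1)$ works.

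For tightness, take a minimiser in (9). The unanimous test shows that its $N$-fold Bayes risk is at most $\psi$. Increase $y$ towards $x$ until the risk equals $\psi$. This does not increase $d_f$. ∎

Exchanging $P$ and $Q$ gives the tight bound for $\pi\le\frac12$ whenever the Csiszár dual $tf(1/t)$ is admissible. At $\pi=\frac12$ the result can be stated in terms of variational divergence.

**Theorem 8.** *Let $V=V(P^N,Q^N)\in(0,2)$. For admissible $f$, the following bound holds and is tight:*
$$\mathbb I_f(P,Q)\ge\min_{0\le b\le1-V/2}d_f\big((b+V/2)^{1/N},\,b^{1/N}\big).\tag{10}$$
*For KL, the graph of this bound is the curve*
$$V(\tau)=2\Big(1-\frac{R-1}{e^\tau-1}\Big)^N(1-R^{-N}),\qquad \mathrm{KL}(\tau)=\ln R-\frac{\tau(R-1)}{e^\tau-1},\tag{11}$$
*where $\tau>0$ and $R=\big(\tau/(1-e^{-\tau})\big)^{1/N}$. For $N\ge2$ it lies strictly above $L(V)/N$.*

*The best constant in $V^2\le2C_NN\,\mathrm{KL}(P,Q)$ is $C_N=\sup_\tau V(\tau)^2/(2N\,\mathrm{KL}(\tau))$. For $N\ge2$,*
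$$C_\infty\le C_N\le\frac N{N-1}C_\infty,\qquad\text{where}\quad C_\infty=\sup_{0<u<u'}\frac{2(e^{-u}-e^{-u'})^2}{u\ln(u/u')+u'-u}.$$

The proof is in Appendix A.1. For $N=1$, (10) gives the KL and $\chi^2$ bounds of Reid and Williamson, and (11) with $\tau=2t$ is the curve of Fedotov et al. (2003). The decimal values in Section 1.2 are numerical evaluations of these suprema.

### 4.2 The Hypotheses

The range of priors in Theorem 7 cannot be enlarged. Fix $\pi<\frac12$ and $N\ge2$, and let $\psi=\pi-\phi$ with $\phi$ small. Every feasible pair in (9) has $x\ge\phi^{1/N}$ and $x/y\ge\lambda^{1/N}>1$. For KL, the right side of (9) is thus at least a constant times $\phi^{1/N}$. On the other hand, one outcome with likelihood ratio $2\lambda$ and $Q$-probability $\phi/(1-\pi)$ gives risk at most $\psi$ with $\mathrm{KL}=O(\phi)$.

Some condition on $f$ is also needed. Let $f\ge0$ vanish exactly on $[\frac12,2]$, and take $N=3$. The pair $P=(\frac23,\frac13)$, $Q=(\frac13,\frac23)$ has $\mathbb I_f=0$, and the majority test has $a-b=\frac{13}{27}$. Yet $d_f(x,y)=0$ forces $y\ge(x/2)\vee(2x-1)$, and hence $x^3-y^3<0.3$.

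### 4.3 General Divergences and Several Priors

Theorem 4 alone gives a sharp constant for the Jeffreys divergence, which is not admissible.

**Corollary 9.** *For all $P$ and $Q$, $\ \mathrm J(P,Q)\ge V(P^N,Q^N)^2/(Nc_N)$. The constant is best possible.*

**Proof.** Along the densities $m_s=q+s(p-q)$, the mean of a test satisfies
$$\dot z_s^{\,2}=\Big(N\int(D_s-z_s)(p-q)\Big)^2\le\frac{Nc_N}4\int\frac{(p-q)^2}{m_s}.$$
The last integral integrates to $\mathrm J(P,Q)$ over $s\in(0,1)$, and Cauchy-Schwarz gives the inequality. The unanimous test with $y=\omega_N$ and $x\downarrow\omega_N$ shows sharpness. ∎

Now fix $\pi_0=\frac12$ and priors $\pi_1,\dots,\pi_n\in(0,1)\setminus\{\frac12\}$. For $\boldsymbol\phi=(\phi_0,\dots,\phi_n)\ge0$, let
$$\mathcal B_N(\boldsymbol\phi)=\inf\big\{\mathbb I_f(P,Q)\colon\Delta\underline{\mathbb L}(\pi_i,P^N,Q^N)\ge\phi_i,\ i=0,\dots,n\big\}.$$
The function $\mathcal B_1$ is the generalised Pinsker bound of Reid and Williamson, in the form with inequality constraints used by Guntuboyina et al. (2014).

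**Theorem 10.** *Let $f$ be convex and twice differentiable at $1$, with $f(1)=0$ and $f''(1)>0$. For fixed $N$, as $\boldsymbol\phi\to0$,*
$$\mathcal B_N(\boldsymbol\phi)=(1+o(1))\,\mathcal B_1\Big(\frac{\phi_0}{\sqrt{Nc_N}},\frac{\phi_1}N,\dots,\frac{\phi_n}N\Big).$$

The proof is in Appendix A.2.

## 5. Conclusions

For admissible divergences and priors $\pi\ge\frac12$, the least divergent experiment achieving a given risk from $N$ observations has two points and uses the unanimous test. This gives the best possible Pinsker inequality at every sample size.

Three cases are not solved exactly here: priors below $\frac12$ for KL, symmetric divergences such as Hellinger, and several simultaneous priors. Theorem 10 describes them only when the information is small.

## Appendix A. Proofs

### A.1 Proof of Theorem 8

At $\pi=\frac12$ the constraint in (9) reads $x^N-y^N\ge V/2$. We may take equality, since $d_f(x,y)$ does not increase as $y$ rises to $x$. This gives (10).

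For KL, a minimiser has $y>0$. It also has $x<1$, because $\partial_xd_{\mathrm{KL}}\to\infty$ as $x\to1$. Put $R=x/y$ and $e^\tau=\frac{x(1-y)}{y(1-x)}$. Then
$$\partial_xd_{\mathrm{KL}}=\tau,\qquad\partial_yd_{\mathrm{KL}}=-R(1-e^{-\tau}),\qquad1-x=\frac{R-1}{e^\tau-1}.$$
The Lagrange condition is $R^N=\tau/(1-e^{-\tau})$, so every point of the graph lies on (11).

Conversely, let $s=\tau/(e^\tau-1)$. Then $s'<0<R'$, $R>1$, and $Rs\le R^Ns=\big(\frac{\tau/2}{\sinh(\tau/2)}\big)^2<1$. Hence
$$\mathrm{KL}'(\tau)=R'(1/R-s)-(R-1)s'>0.$$
The minimum in (10) varies continuously from $0$ to $\infty$ as $V$ ranges over $(0,2)$, so every $\tau$ occurs.

For $N\ge2$ and $0<y<x<1$, the outcome of the unanimous test is not a sufficient statistic. Thus $Nd_{\mathrm{KL}}(x,y)>d_{\mathrm{KL}}(x^N,y^N)\ge L(V)$.

The formula for $C_N$ follows from tightness. Let $\Pi(u,u')=u\ln(u/u')+u'-u$, the KL divergence between Poisson laws. Data processing gives $Nd_{\mathrm{KL}}(e^{-u/N},e^{-u'/N})\le\Pi(u,u')$, and so $C_N\ge C_\infty$.

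For the upper bound, put $u=(N-1)(1-x)$ and $u'=(N-1)(1-y)$. From $x\ln(x/y)\ge x-y$ we get $d_{\mathrm{KL}}(x,y)\ge\Pi(u,u')/(N-1)$. Integrating $t^{N-1}\le e^{-(N-1)(1-t)}$ over $[y,x]$ gives $x^N-y^N\le\frac N{N-1}(e^{-u}-e^{-u'})$. Together these give $C_N\le\frac N{N-1}C_\infty$. ∎

### A.2 Proof of Theorem 10

Subtract a tangent so that $f\ge0$. For each $\eta>0$, $f(t)/(1+t)$ is then bounded away from zero on $|\ln t|\ge\eta$.

For $i\ge1$ we have $\Delta\underline{\mathbb L}(\pi_i,P,Q)=\int j_i(p,q)$. Here $j_i(p,q)=\big(\pm(\pi_ip-(1-\pi_i)q)\big)_+$, with the sign chosen so that $j_i$ vanishes near $p/q=1$. Let $\mathcal R(\boldsymbol\phi)$ be the infimum of $\int qf(p/q)$ over pairs of finite measures with $\int j_i\ge\phi_i$ for all $i\ge1$. This function is monotone, sublinear and comparable to $\sum_{i\ge1}\phi_i$, and is therefore Lipschitz.

Put $\delta=\phi_0^2+\sum_{i\ge1}\phi_i$. Since $c_1=1$, it suffices to prove for every $N$ that
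$$\mathcal B_N(\boldsymbol\phi)=\frac{8f''(1)\phi_0^2}{Nc_N}+\frac{\mathcal R(\boldsymbol\phi)}N+o(\delta).\tag{12}$$

Consider any experiment with $\mathbb I_f=O(\delta)$. Call a point *near* if $|\ln(p/q)|\le\eta$, and *far* otherwise. The far set has mass $O_\eta(\delta)$ under both distributions. Let $P_0,Q_0$ be the distributions conditioned on the near set. Write $\approx$ for equality up to an error whose ratio to $\delta$ vanishes as first $\delta\to0$ and then $\eta\to0$. We claim
$$\begin{aligned}
\int_{\rm near}qf(p/q)&\approx\tfrac12f''(1)\,\mathrm J(P_0,Q_0),\\
V(P^N,Q^N)^2&\approx V(P_0^N,Q_0^N)^2,\\
\Delta\underline{\mathbb L}(\pi_i,P^N,Q^N)&\approx N\int_{\rm far}j_i(p,q)\qquad(i\ge1).
\end{aligned}\tag{13}$$
The first line is Taylor's theorem; conditioning changes it by $O_\eta(\delta^{3/2})$. In the second, the two variational divergences are $O(\sqrt\delta)$ and differ by $O_\eta(\delta)$.

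For the third, samples with no far point contribute nothing once $\eta$ is small. Those with two or more contribute $O_\eta(\delta^2)$. With exactly one far point, the other points multiply the likelihood ratio by $1+O(\eta)$. The far point then contributes only if $|\ln(p/q)|\ge\frac12|\ln\frac{1-\pi_i}{\pi_i}|$. Such points have mass $O(\delta)$ uniformly in $\eta$, so the error is $O(\eta\delta)+O_\eta(\delta^2)$.

The lower bound in (12) now follows by applying Corollary 9 to the near part and the definition of $\mathcal R$ to the far part.

For the upper bound, enlarge $\phi_0^2$ and each $\phi_i$, $i\ge1$, by $\tau\delta$, with $\tau>0$ fixed. Take nearly optimal measures for $\mathcal R(\boldsymbol\phi/N)$, supported where some $j_i>0$. Their mass is $O(\delta)$. Complete them to distributions with two new points, in the proportions $x:1-x$ and $y:1-y$, where $y=\omega_N$ and $x-y=2\phi_0/(N\omega_N^{N-1})$. Then
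$$V(P_0^N,Q_0^N)\ge4\phi_0,\qquad\mathrm J(P_0,Q_0)\sim16\phi_0^2/(Nc_N).$$
By (13) the original constraints hold for small $\delta$, and the divergence is within $O(\tau\delta)+o(\delta)$ of (12). Let $\tau\to0$. ∎

## Appendix B. The Variance Bound

We prove Theorem 4. Apart from $N$, $z_N$ and $c_N$, the notation from Step 1 onwards is local to this appendix. The general strategy of perturbing a maximiser and finding a gap in its support is also used by Chi et al. (2026).

For $N=1$ the claim is $\operatorname{Var}D\le\frac14$. For $N=2$, the Ahlswede-Katona theorem in its form for symmetric kernels (see Reiher and Wagner, 2018) states that
$$\mathbb ED^2\le z^{3/2}\vee\big((1-z)^{3/2}+2z-1\big).$$
This gives $2\operatorname{Var}D\le\frac{27}{128}=c_2/4$.

Let $N\ge3$, $\varepsilon=1/N$ and $W_N=c_N/4$. For $X_1,\dots,X_N$ i.i.d. and centred, with sum $S$, we show that
$$(\mathbb ES_+)^2\le W_N\,\mathbb ES^2 .$$
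Taking $X_i=D(\mathsf X_i)-z$ then proves the theorem, because $\mathbb ES^2=\mathbb E[rS]\le\mathbb ES_+$.

**Step 1: a maximiser.** Maximise $\mathbb ES_+-\frac12\mathbb ES^2$ over centred laws. A maximising sequence has bounded variance, so a maximiser exists by weak compactness and uniform integrability. By scaling, it has $\mathbb ES_+=\mathbb ES^2=W$, where $W$ is the best constant. Suppose that $W>W_N$.

Let $A=\{S>0\}$, $q=\Pr(A)$, $p=1-q$, $\Delta=q-p$ and $g(x)=\mathbb E(x+X_2+\dots+X_N)_+$. Mix a mass $t$ at $x$ into the law, recentre, and use $(S-Ntx)_+\ge(S-Ntx)1_A$. Letting $t\downarrow0$ gives
$$g(x)\le\eta+\tfrac12(q+x)^2\quad\text{for all }x,\qquad\eta:=W(1-\varepsilon/2)-q^2/2 .$$
In particular $\eta\ge0$. Both sides have mean $W$, so they agree on the support of $X$. The convex function $g$ is then tangent to the parabola there. Hence $\Pr(S=0)=0$ and
$$D_1:=q+X_1=\Pr(A\mid X_1)\in[0,1].$$
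Replacing $X$ by $-X$ if necessary, assume $u:=-\mathbb EX^3/(2\mathbb EX^2)\ge0$. By Cauchy-Schwarz, $K:=\mathbb EX^4/\mathbb EX^2-4u^2-W\varepsilon\ge0$.

**Step 2: $S$ is nearly constant on $A$.** We have $\mathbb ES_+^2=N\mathbb E[Xg(X)]=W(q-u)$. Thus
$$\mathbb E[(S-W/q)^2;A]=W\alpha,\qquad\alpha:=q-u-W/q .$$
Between support points $x'<x$, the function $g$ lies above both tangents. Its integral therefore falls short of that of the parabola by at most $(x-x')^3/24$. With $X'$ an independent copy of $X$,
$$\mathbb ES_+^3=N\,\mathbb E\Big[(X-X')\int_{X'}^Xg\Big]\ge W\big(2W-W\varepsilon-2qu+u^2+K/4\big).$$

Let $H=S^2+2uS-W$ and $R=|S|-\mathbb E(|S|\mid1_A)$. Then $\mathbb EH=\mathbb E[HS]=0$ and $\mathbb E[H;A]=Wu$. Also
$$\mathbb EH^2=W\big(2W(1-\varepsilon)+K\big),\qquad\mathbb ER^2=W\Big(1-\frac W{pq}\Big),$$
$$\mathbb E[HR]\ge2W\Big(W(1-\varepsilon)-u^2+\frac K4\Big)+\frac{W^2u\Delta}{pq}.$$
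So $W\le pq\le\frac14$, and $q^2\le2W$ gives $\Delta\le\frac13$. Expanding $\mathbb E\big(H-\mathbb E(H\mid1_A)-\frac54R\big)^2\ge0$ yields
$$F(u,q,W):=\tfrac{25}{16}+5u^2-W\Big[\tfrac{37}4-3\varepsilon+4\big(u+\tfrac54\Delta\big)_+^2\Big]\ge0 .$$

We use the series $\ln(2W_N)=-1+\frac\varepsilon4+\frac{\varepsilon^2}{24}+\cdots$ and $\ln z_N=-\frac12-\frac\varepsilon8-\frac{\varepsilon^2}{24}-\cdots$. For $\varepsilon\le\frac13$ they give
$$0.1839+0.0459\varepsilon+0.013\varepsilon^2\le W_N\le0.201,$$
$$0.6065-0.086\varepsilon\le z_N\le0.6066(1-0.122\varepsilon).$$
Hence $W(\frac{37}4-3\varepsilon)\ge1.643$, and so $u\ge\frac18$. We claim that
$$\alpha\le(1-\varepsilon)/24.\tag{14}$$

Suppose not. The function $F$ increases in $u\ge\frac18$ and decreases in $W$. Therefore $F(\bar u,q,\bar W)>0$, where
$$\bar W=W_N\vee\frac{q^2}{2-\varepsilon},\qquad\bar u=q-\frac{\bar W}q-\frac{1-\varepsilon}{24}.$$
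The two expressions in $\bar W$ agree at $q=z_N$. Moving $q$ to $z_N$ increases $F(\bar u,q,\bar W)$:

- For $q<z_N$ we have $\bar u'\ge\frac32$ and $\Delta\le\bar u$. The latter holds because $q+W_N/q\le0.94$ on $[\frac12,z_N]$. So the derivative in $q$ is at least $\bar u\bar u'(10-48W_N)>0$.
- For $q>z_N$ the derivative is at most $5\bar u-8q<0$.

At $q=z_N$ we have $\frac18\le\bar u\le u_1:=0.2617-0.146\varepsilon-0.05\varepsilon^2$ and $u_1+\frac54\Delta\ge0.5279-0.378\varepsilon$. Multiplying out,
$$F(u_1,z_N,W_N)\le(1.905-0.381\varepsilon)-(1.9059-0.37\varepsilon)<0 .$$
This contradiction proves (14).

**Step 3: a gap in the support.** Let $D=q+X$, $h=\mathbb ED^2/q=q+W\varepsilon/q\le1$ and $w=W/(qh)$. Then
$$1/w=2-2\eta/W,\qquad q^2=W(1/w-\varepsilon),\qquad h^2\ge W/w.$$

Let $z>0$ lie in the support of $D$, and condition on $D_1=d>z$. Split $A$ according to whether it would still occur with $D_1=z$. The two parts have probabilities $z$ and $d-z$. By Step 1, the means of $S$ on them differ by $d/2+\eta/z$. So
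$$\mathbb E[(S-W/q)^2;A\mid D_1=d]\ge\frac{z(d-z)}d\Big(\frac d2+\frac\eta z\Big)^2\ge(d-z)\Big(\frac{zd}4\vee2\eta\Big).$$
Each of the two resulting lower bounds is trivial for $d\le z$. Averaging over $d$ gives
$$z(1-z/h)\le4w\alpha,\qquad2\eta(q-z)\le W\alpha.\tag{15}$$
These also hold if $z=0$ is in the support, since then $\eta=0$.

The least support point $z_0$ satisfies $q-z_0\ge2u\ge\frac14$. By (14) and (15), $1/w\ge2-(1-\varepsilon)/6$. It follows that $h\ge0.58$, $q\ge0.58-0.08\varepsilon$ and $4w\alpha/h<0.16$. So no support point has $z/h\in[\frac15,\frac45]$. As $z_0/h\le\frac34$, we get $z_0<h/5$. Then (15) gives $z_0\le0.114(1-\varepsilon)$, and hence $q-z_0\ge0.466$.

A second use of (15) gives $1/w\ge2-0.09(1-\varepsilon)$, and so
$$w\le0.5236,\qquad h\ge0.5926,\qquad q\ge0.58-0.05\varepsilon,\qquad4w\alpha/h<0.18\cdot0.82 .$$
Thus every support point is either *high*, with $z\ge0.82h$, or *low*, with $z\le0.18h$. By (15), low points are at most $\bar z=0.1065(1-\varepsilon)$. Put $\theta=\bar z/q$ and $\rho=p/q$. Since $17q-8\bar z\ge9$,
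$$\theta\le0.184,\qquad\rho\le\tfrac89(1-\theta).\tag{16}$$
Finally, expanding in the moments of $X$,
$$\frac{N\,\mathbb E[D(h-D)^2]}{qh^2}=\frac{2w\alpha}h+w(2w-1)\le0.0984-0.073\varepsilon.\tag{17}$$

**Step 4: the contradiction.** Generate each $D_i$ by drawing a high value $D_i^+$, keeping it with probability $m=\Pr(\text{high})$, and otherwise drawing a low value. Let
$$G=\Pr(A\mid D_1^+,\dots,D_N^+)/q,\qquad E=\Big\{\sum_iD_i^+\le Nq\Big\},\qquad1+s=m^N/q.$$
Then $G=0$ on $E$, and $1+s\le G\le1+\rho$ off $E$.

Put $\delta_0=(1+s)\Pr(E)$ and $\delta_1=\mathbb E(G-1-s)_+$. From $\mathbb EG=1$ we get $s=\delta_0-\delta_1$. Integrating $(G-1-s)(1+\rho-G)\ge0$ off $E$ gives $\operatorname{Var}G\le\delta_0+\rho\delta_1$. Moreover $q\delta_1$ is the probability that $A$ occurs with some low value. With $\beta=\mathbb E[D;\text{low}]$, (17) therefore gives $\delta_1\le N\beta/q\le0.1464$.

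The projection of $1-G$ onto sums of functions of one coordinate is $Y=\sum_iY_i$, where $Y_i=m(\mathbb ED^+-D_i^+)/q$. Let $\sigma=\mathbb EY^2\le\operatorname{Var}G$. We have
$$mqh=(q-\beta)^2+\varepsilon\sigma q^2+m\,\mathbb E[D^2;\text{low}],\qquad\beta^2\le(1-m)\,\mathbb E[D^2;\text{low}].$$
Since $\mathbb E[D^2;\text{low}]\le\bar z\beta$,
$$mh/q\le1+\varepsilon\big(\sigma-(2-\theta)\delta_1\big).$$
Now $N(qh-q^2)=W>W_N\ge N(q^{2-\varepsilon}-q^2)$, so $(mh/q)^N>1+s$. Consequently
$$\sigma>(2-\theta)\delta_1+\ln(1+s).\tag{18}$$
By (17) we also have $\sigma\le(mh/q)(0.12-0.08\varepsilon)$. As $mh/q\le1+\varepsilon\sigma$, this gives $\sigma\le0.12$.

*Suppose $s\le0$.* Then $|s|\le\delta_1$, and
$$\ln(1+s)\ge s-\frac{\delta_1^2}{2(1-\delta_1)}\ge s-0.086\,\delta_1.$$
By (16), $1-\theta-\rho\ge0.09$. So (18) gives $\sigma>\delta_0+\rho\delta_1\ge\operatorname{Var}G$, which is impossible.

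*Suppose $s>0$.* Then $s<0.128$ by (18). Also $mh/q>1$, so $Y_i\le0.18$. Use the inequality $2\mathbb E(U+c)_+\le c+\sqrt{\mathbb EU^2+c^2}$, valid for centred $U$:
$$\mathbb EY_+^3=2\sum_i\mathbb E\Big[Y_i^2\int_0^1(Y-Y_i+\tau Y_i)_+\,d\tau\Big]\le\sigma\Big(0.09+\sqrt{\sigma+0.0108}\Big)\le\frac\sigma{2.2}.$$
Let $t=\frac89-s$. For all real $y$,
$$2(1+s)y\le ty^2+2.2(1-t)y_+^3+0.935(1+s).\tag{19}$$
Indeed, (19) is trivial for $y\le0$ and is affine in $s$. For $y>0$ use $y^3\ge1.6y^2-0.64y$. The terms involving $y$, moved to the left, then total at most $0.909$ for $s=0$ and at most $1.049$ for $s=0.128$.

Now $2\sigma=2\mathbb E[Y(1+s-G)]$. On $E$ apply (19). Off $E$ bound the integrand by $tY^2+(G-1-s)^2/t$. By (16),
$$\mathbb E(G-1-s)_+^2\le(\rho-s)\delta_1\le t(1-\theta)\delta_1.$$
We obtain $\sigma\le0.935\,\delta_0+(1-\theta)\delta_1$. This contradicts (18), because $\ln(1+s)\ge0.935(\delta_0-\delta_1)$. Hence $W\le W_N$. ∎
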